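\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1}: }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\mbe}{\mathbf{e}}
\newcommand{\mbg}{\mathbf{g}}
\newcommand{\mbp}{\mathbf{p}}
\newcommand{\mbu}{\mathbf{u}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DrNet}{\mathsf{DrNet}}

\title{From Deep to Two Layers: Transformations of Deep Rectifier Networks at Single Exponential Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

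\begin{abstract}
We determine, up to a constant factor in the exponent, how wide a rectifier network must become when its depth is reduced. A net with $T$ hidden units, of any depth and with any skip connections, can be converted exactly into a net with two hidden layers and $2^{O(T)}$ units. With $k$ hidden layers, $2\le k\le T/\log_2T$, width $2^{\Theta(T/k)}$ is sufficient and, in the worst case, necessary. The main step is a net with two hidden layers and $2^{O(n)}$ units for the maximum of $n$ numbers, where the best previous bound was $2^{O(n\log n)}$. We also show that the bound of An, Boussaid, Bennamoun and Hu for conversion into a single hidden layer with a max output is incorrect, and we replace it by a bound on the number of hidden units that is sharp within a factor of two.
\end{abstract}

\section{Introduction}

Deep networks with the rectifier activation $\max(0,z)$ are a standard tool in image recognition and many other tasks \citep{krizhevsky,he}. One way to measure what depth and skip connections contribute is to remove them, and to count the units needed to compute the same function without them. \citet{an} proposed this approach. Their main theorem states that a conventional net with hidden layers of widths $l_1,\dots,l_m$ is the maximum of $2^N$ functions that share one hidden layer of $T=\sum_il_i$ units, where $N=\sum_i(i-1)l_i$. With skip connections, their count of functions is doubly exponential in the depth.

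Two questions remain. Can the very large max operation be replaced by one ordinary layer of rectifiers? And what does the conversion really cost? \citet{brunck} recently answered the first question: two hidden layers always suffice. In this paper we answer the second. It needs a new analysis even in the original model, because the theorem quoted above turns out to be false as stated.

Our contributions are: {\bf i)} a net with two hidden layers and $2^{O(n)}$ units for the maximum of $n$ numbers, improving the bound $2^{O(n\log n)}$ of \citet{zimmermann}; {\bf ii)} a transformation of any net with $T$ units into two hidden layers of width $2^{O(T)}$, and into $k$ hidden layers of width $2^{O(\lceil T/k\rceil)}+2T$; {\bf iii)} matching lower bounds, which for two hidden layers hold already for conventional nets of any depth $m\ge3$; and {\bf iv)} a corrected form of the theorem of \citet{an}.

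\medskip\noindent{\bf Notations.} Vectors are written in bold, $\mbe_i$ is the $i$th unit vector, $\one$ is the vector of ones, $[n]=\{1,\dots,n\}$, and $(z)_+=\max(0,z)$. Polytopes and their faces are nonempty. A polytope $P\subset\R^n$ has indicator function $1_P$ and support function $h_P(\mbu)=\max_{\mbp\in P}\mbp^T\mbu$. For nonempty $S\subset[n]$, the simplex $\Delta_S=\mathrm{conv}\{\mbe_i:i\in S\}$ has support function $M_S(\mbu)=\max_{i\in S}u_i$. We write $V_S$ for the space of vectors that vanish outside $S$ and have coordinate sum zero.

\medskip\noindent{\bf Organization.} Section 2 reviews earlier work and identifies the ideas that we borrow. Section 3 states and proves the main theorem, and Section 4 proves the lower bounds. Section 5 treats nets with a max output. Section 6 compares nets with and without skip connections, and Section 7 concludes.

\section{Related Work}

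The advantage of depth has mostly been studied through lower bounds. \citet{montufar} counted linear regions by folding the input space, and \citet{telgarsky} used sawtooth functions to separate deep nets from shallow ones. \citet{mukherjee} observed that $\max(0,x_1,x_2)$ cannot be computed with one hidden layer. \citet{safranmax} showed that the maximum of $n$ numbers requires width $\Omega(n^2)$ with two hidden layers, and \citet{safranlayer} proved an exponential depth hierarchy. Both papers restrict a net to a region where its first layer is affine. Section 4 uses this device, together with folding and the sawtooth count.

In the other direction, \citet{wang} wrote every continuous piecewise affine function on $\R^d$ as a signed sum of maxima of $d+1$ affine functions. \citet{arora} deduced that $\lceil\log_2(d+1)\rceil$ hidden layers suffice, and \citet{hertrich} conjectured that this is optimal. \citet{villani} reached constant depth by allowing infinite weights. \citet{bakaev} disproved the conjecture, and \citet{ruess} computed the maximum of twelve numbers with two hidden layers. \citet{brunck} then proved that two hidden layers suffice for every maximum, and hence for every rectifier net; concurrent proofs are due to \citet{zimmermann} and \citet{tallavarjula}. Zimmermann puts the width of the recursive construction of Brunck et al.\ at $2^{\Theta(n^2)}$ for $n$ inputs, and reduces it to $2^{O(n\log n)}$ with a sum over all permutations of the inputs. This is the best bound known to us.

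Our treatment of the maximum follows the plan of the homological proof of \citet{brunck}. They build chains of parallelepipeds over the faces of a simplex, fill cycles by sweeping along a basis of directions, and take pyramids with apex at the origin. From \citet{zimmermann} we take the idea of absorbing all lower dimensional errors into the faces of these pyramids and then counting a dictionary of possible units. The contractions in Lemmas \ref{lem:acyclic} and \ref{lem:fill} are versions of the standard ones for Koszul complexes.

These works do not give a single exponential bound, and two changes are needed to reach it. First, we always sweep along differences of \emph{consecutive} vertices of the current face. The edge directions of each parallelepiped then form a noncrossing graph, and there are only $2^{O(n)}$ such graphs. Second, Brunck et al.\ remove an obstruction in each dimension by a dilation by two, which spreads the parallelepipeds over exponentially large distances. We remove all obstructions at the start with one truncated logarithm, so that only $2^{O(n)}$ positions occur. To pass from maxima to general nets without losing this gain, we integrate along a ray instead of using the decomposition of \citet{wang}.

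\section{Transformations into Plain Nets of Small Depth}

We work with the following model of a rectifier net with $T\ge1$ hidden units and input $\mbx\in\R^d$:
\begin{equation}
(\DrNet)\quad\left\{\begin{array}{rcl}
f(\mbx)&=&b_0+\mbw_0^T\mbx+\displaystyle\sum_{i=1}^Tw_{0i}(z_i)_+,\\
z_i&=&b_i+\mbw_i^T\mbx+\displaystyle\sum_{j<i}w_{ij}(z_j)_+,\qquad i\in[T].
\end{array}\right.
\label{eq:net}
\end{equation}
Let $\DrNet(T)$ be the set of all such functions, for all $d$. A net has $k$ \emph{hidden layers} if its units are divided into $k$ consecutive groups with no connection inside a group. Its \emph{width} is the size of the largest group. It is \emph{plain} if each hidden layer, and the output, reads only the layer just before it. Plain nets, residual nets and nets with full skip connections are all instances of (\ref{eq:net}).

\begin{thm}\label{thm:main}
Let $f\in\DrNet(T)$.
\begin{enumerate}
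\item[i)] The function $f$ is computed on all of $\R^d$ by a plain net with two hidden layers, which have at most $2^{T-1}(T+1)(T+4)+2$ and $2^{9T+6}$ units respectively.
\item[ii)] Let $k\ge2$ and $b=\lceil T/\lfloor k/2\rfloor\rceil$. Then $f$ is computed on all of $\R^d$ by a plain net with at most $k$ hidden layers and width at most $2^{9b+6}+2T$.
\end{enumerate}
\end{thm}

The theorem rests on the next one. A \emph{max-min expression} is a function built from the variables $u_1,\dots,u_n$ by finitely many maxima and minima.

\begin{thm}\label{thm:max}
Every linear combination of max-min expressions in $u_1,\dots,u_n$, and in particular $\max(u_1,\dots,u_n)$, is computed by a plain net with two hidden layers of at most $n(n+3)/2$ and $192^n/4$ units respectively. The hidden layers depend only on $n$.
\end{thm}

Section 3.1 prepares three lemmas, and Section 3.2 proves Theorem \ref{thm:max}. Section 3.3 reduces piecewise affine maps to max-min expressions, and Section 3.4 proves Theorem \ref{thm:main}.

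\subsection{Three Basic Tools}

The first lemma turns a signed tiling into an identity between support functions. Its proof uses the familiar half-open decomposition and the Euler characteristic: on the span of the indicator functions of polytopes in $\R^n$ there is a linear functional $\chi$ with $\chi(1_P)=1$ for every polytope $P$ \citep[Section I.7]{barvinok}.

\begin{lem}\label{lem:faces}
Let $P_1,\dots,P_r$ be polytopes of full dimension in a linear subspace $V\subset\R^n$. If $\sum_ic_i1_{P_i}=0$ almost everywhere on $V$, then $\sum_ic_ih_{P_i}$ is a linear combination of support functions of proper faces of the $P_i$.
\end{lem}

\begin{pf}
Outside the hyperplanes spanned by the facets of the $P_i$, the function $\sum_ic_i1_{P_i}$ is locally constant and hence zero. Choose $\mbv\in V$ parallel to none of these hyperplanes. For every $\mbp\in V$, the point $\mbp+\epsilon\mbv$ avoids them for all small $\epsilon>0$, and
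\[
\lim_{\epsilon\downarrow0}1_{P_i}(\mbp+\epsilon\mbv)=1_{P_i}(\mbp)\prod_G\bigl(1-1_G(\mbp)\bigr),
\]
where $G$ runs over the facets of $P_i$ whose outer normal has positive inner product with $\mbv$. Expanding the products gives a relation $\sum_jc'_j1_{Q_j}=0$ that holds everywhere. Its terms are the $c_i1_{P_i}$ and multiples of indicators of proper faces.

Fix $\mbu\in\R^n$ and $\tau\in\R$. Multiply the relation by the indicator of $\{\mbp:\mbp^T\mbu\ge\tau\}$ and apply $\chi$. This shows that the $c'_j$ with $h_{Q_j}(\mbu)\ge\tau$ sum to zero. Since $\tau$ is arbitrary, the $c'_j$ with $h_{Q_j}(\mbu)=\tau$ also sum to zero. Hence $\sum_jc'_jh_{Q_j}(\mbu)=0$.
\end{pf}

The signed tilings will come from an algebra. Let $R=\Q[t_1^{\pm1},\dots,t_n^{\pm1}]$, placed in degree zero. Let $B$ be the free graded commutative $R$-algebra on symbols $\sigma_I$ of degree $|I|-1$, one for each $I\subset[n]$ with $|I|\ge2$. Thus symbols of odd degree anticommute and square to zero, and symbols of even degree commute with everything. With the convention $\sigma_{\{i\}}=t_i$, put
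\begin{equation}
\partial\sigma_I=\sum_{r=0}^j(-1)^r\sigma_{I\setminus\{i_r\}}\qquad\text{for }I=\{i_0<\dots<i_j\},\ j\ge1.
\end{equation}
In particular $\partial\sigma_{ij}=t_j-t_i$ for $i<j$. Extend $\partial$ to $B$ by $R$-linearity, $\partial1=0$, and $\partial(XY)=(\partial X)Y+(-1)^{\deg X}X\,\partial Y$. Then $\partial^2=0$, because $\partial^2$ is a derivation that vanishes on the generators.

To a \emph{monomial} $\mu=t^{\mba}\sigma_{I_1}\cdots\sigma_{I_r}$, with $\mba\in\Z^n$ and all $|I_j|\ge2$, we attach the polytope
\begin{equation}
P(\mu)=\mba+\Delta_{I_1}+\dots+\Delta_{I_r},\qquad h_{P(\mu)}(\mbu)=\mba^T\mbu+\sum_{j=1}^rM_{I_j}(\mbu).
\label{eq:poly}
\end{equation}
The \emph{weight} of $\mu$ is $r+\sum_ia_i$, and $\partial$ preserves weight. A \emph{chain on $S$} is a rational combination of monomials of one degree and of weight zero that involve only indices in $S$. Each such monomial has $P(\mu)\subset V_S$. A chain $Z$ is a \emph{cycle} if $\partial Z=0$.

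\begin{lem}\label{lem:acyclic}
Every cycle $Z$ on $S$ of positive degree equals $\partial Y$ for some chain $Y$ on $S$.
\end{lem}

\begin{pf}
Multiply $Z$ by a monomial $t^{\mba}$ in the variables of $S$ that clears all negative exponents. The product lies in the free graded commutative $\Q$-algebra on the $\sigma_I$ with $\emptyset\ne I\subset S$. Let $v=\min S$. For nonempty $I\subset S\setminus\{v\}$, the element $\partial\sigma_{I\cup\{v\}}$ is $\sigma_I$ plus a combination of generators whose index sets contain $v$. Hence $t_v$, the $\sigma_{I\cup\{v\}}$ and the $\partial\sigma_{I\cup\{v\}}$ form another system of free generators.

Let $\kappa$ be the graded derivation of degree one that sends $\partial\sigma_{I\cup\{v\}}$ to $\sigma_{I\cup\{v\}}$ and the other new generators to zero. The derivation $\partial\kappa+\kappa\partial$ multiplies a product of new generators by the number $j$ of its factors other than $t_v$. Split $t^{\mba}Z=\sum_jZ_j$ according to this number. Since $\partial$ preserves it, $\partial Z_j=0$. Since the degree is positive, $Z_0=0$. Therefore $Y=t^{-\mba}\sum_{j\ge1}\kappa(Z_j)/j$ satisfies $\partial Y=Z$. It has weight zero because $\kappa$ preserves weight.
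\end{pf}

The third lemma controls the size of our nets. Call a pair $ij$ with $i<j$ an \emph{edge}. A set $F$ of edges is \emph{noncrossing} if it contains no two edges $ij$ and $i'j'$ with $i<i'<j<j'$. A chain is \emph{admissible} if all its monomials have the form
\begin{equation}
t^{\mba}\prod_{ij\in F}\sigma_{ij},\qquad F\text{ noncrossing},\qquad\sum_i(a_i)_+\le n/2.
\label{eq:adm}
\end{equation}
Let $J\subset R$ be the ideal generated by all differences $t_i-t_j$. A chain has \emph{order at least $r$} if, when it is written as an $R$-linear combination of products of symbols, all coefficients lie in $J^r$.

\begin{lem}\label{lem:fill}
Let $Z$ be an admissible cycle on $S$ of order at least $r\ge1$. Then $Z=\partial X$ for an admissible chain $X$ on $S$ of order at least $r-1$.
\end{lem}

\begin{pf}
Relabel $S$ as $\{1,\dots,s\}$, preserving its order. Put
\[
\theta_l=\sigma_{l,l+1}\quad(l<s),\qquad \eta_{ij}=\sigma_{ij}-\theta_i-\dots-\theta_{j-1}\quad(i+2\le j\le s).
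\]
Then $\partial\theta_l=t_{l+1}-t_l$ and $\partial\eta_{ij}=0$. The $\theta_l$ and $\eta_{ij}$ freely generate the same exterior algebra as the $\sigma_{ij}$. An edge between consecutive elements of $S$ crosses no edge with both ends in $S$, and a subset of a noncrossing set is noncrossing. So the products $\prod_{ij\in F}\sigma_{ij}$ with $F$ noncrossing have the same rational span as the products
\begin{equation}
\prod_{l\in L}\theta_l\prod_{ij\in C}\eta_{ij},\qquad L\subset[s-1],\quad C\text{ noncrossing}.
\label{eq:basis}
\end{equation}
The change of basis has constant coefficients. It therefore affects neither the order nor the condition on $\mba$ in (\ref{eq:adm}), and we may work in the basis (\ref{eq:basis}).

We remove the variables one at a time. Suppose that $Z$ involves only $t_1,\dots,t_{l+1}$, $\theta_1,\dots,\theta_l$ and the $\eta_{ij}$, as it does for $l=s-1$. Let $\pi$ be the substitution of $t_l$ for $t_{l+1}$, and let
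\[
Dg=\frac{g-\pi g}{t_{l+1}-t_l},\qquad g\in R.
\]
Both operators act on coefficients in the basis (\ref{eq:basis}). Write $Z=Z_0+\theta_lZ_1$, where $Z_0$ and $Z_1$ do not involve $\theta_l$. The terms of $\partial Z=0$ without $\theta_l$ give $\partial Z_0=-(t_{l+1}-t_l)Z_1$. Since $D$ commutes with multiplication by $t_1,\dots,t_l$, we get $\partial DZ_0=D\partial Z_0=-Z_1$. Hence
\begin{equation}
\partial(\theta_l\,DZ_0)=(Z_0-\pi Z_0)+\theta_lZ_1=Z-\pi Z_0.
\label{eq:sweep}
\end{equation}
In particular $\pi Z_0$ is a cycle, and it involves neither $t_{l+1}$ nor $\theta_l$.

Both $\pi Z_0$ and $\theta_lDZ_0$ have weight zero, and neither contains a new set $C$. The substitution $\pi$ does not increase $\sum_i(a_i)_+$. Nor does $D$, since it is linear over the Laurent polynomials in the other variables and, for $e\ge0$,
\[
Dt_{l+1}^{e}=\sum_{j=0}^{e-1}t_{l+1}^{j}t_l^{e-1-j},\qquad
Dt_{l+1}^{-e}=-\sum_{j=0}^{e-1}t_{l+1}^{-1-j}t_l^{j-e}.
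\]
So both chains are admissible. Moreover $\pi J\subset J$, and the rule $D(gg')=(Dg)g'+(\pi g)Dg'$ gives $DJ^r\subset J^{r-1}$. Thus $\pi Z_0$ has order at least $r$, and $\theta_lDZ_0$ has order at least $r-1$.

Apply (\ref{eq:sweep}) for $l=s-1,\dots,1$, each time replacing $Z$ by $\pi Z_0$. The coefficients of the last remainder lie in $J$ and depend only on $t_1$, so they vanish. The sum of the chains $\theta_lDZ_0$ is the required $X$.
\end{pf}

\subsection{Two Hidden Layers for the Maximum}

For a family of chains $Z_S$ and a set $S=\{i_0<\dots<i_j\}$, write $(\delta Z)_S=\sum_{r=0}^j(-1)^rZ_{S\setminus\{i_r\}}$. The operator $\delta$ commutes with $\partial$, and $\delta^2=0$.

\begin{lem}\label{lem:chains}
Let $n\ge3$. For all $S\subset[n]$ with $|S|\ge2$ there are chains $X_S$ and $Y_S$ on $S$, of degrees $|S|-2$ and $|S|-1$, such that
\begin{enumerate}
\item[i)] $X_S$ is admissible;
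\item[ii)] $\partial Y_S=(\delta Y)_S+(-1)^{|S|}X_S$ whenever $|S|\ge3$;
\item[iii)] the coefficients in $Y_S$ of the monomials $t^{\mba}\sigma_S$ sum to $1$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $\Lambda=\lfloor n/2\rfloor$. The Vandermonde matrix of $1^2,\dots,\Lambda^2$ is invertible, so there are rational numbers $c_1,\dots,c_\Lambda$ with $\sum_\lambda c_\lambda\lambda=1/2$ and $\sum_\lambda c_\lambda\lambda^{2j+1}=0$ for $1\le j<\Lambda$. These are the classical central difference coefficients. The Laurent polynomial
\begin{equation}
\varphi(t)=\sum_{\lambda=1}^{\Lambda}c_\lambda(t^\lambda-t^{-\lambda})
\end{equation}
satisfies $\varphi(e^y)=y+O(y^{2\Lambda+1})$. Since $2\Lambda+1\ge n$, this gives $\varphi(t)=\log t+O((t-1)^n)$. For $i<j$ put
\[
X_{ij}=\varphi(t_j/t_i),\qquad Y_{ij}=\frac{\varphi(t_j/t_i)}{t_j-t_i}\,\sigma_{ij}.
\]
The quotient lies in $R$ because $\varphi(1)=0$. The chain $X_{ij}$ is admissible, $\partial Y_{ij}=X_{ij}$, and iii) holds because $\varphi'(1)=1$.

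\emph{The chains $X_S$.} By induction on $|S|\ge3$ we construct admissible chains with
\begin{equation}
\partial X_S=(\delta X)_S,\qquad X_S\text{ of order at least }n+2-|S|.
\label{eq:X}
\end{equation}
For $S=\{i<j<l\}$ put $v=t_j/t_i$ and $w=t_l/t_j$. Then
\[
(\delta X)_S=\varphi(w)-\varphi(vw)+\varphi(v).
\]
As $\log w-\log(vw)+\log v=0$, this Laurent polynomial vanishes to order at least $n$ at $v=w=1$. It therefore lies in $(v-1,w-1)^n\subset J^n$. It is a cycle because its degree is zero. For $|S|\ge4$, the chain $(\delta X)_S$ has order at least $n+3-|S|$ by induction, and $\partial(\delta X)_S=(\delta^2X)_S=0$. In both cases $(\delta X)_S$ is admissible, and Lemma \ref{lem:fill} supplies $X_S$.

\emph{The chains $Y_S$.} Let $|S|\ge3$, and suppose that the chains $Y$ are defined for smaller sets. Then
\[
\partial(\delta Y)_S=(-1)^{|S|-1}(\delta X)_S.
\]
This follows from $\partial Y_{ij}=X_{ij}$ if $|S|=3$, and from ii) and $\delta^2=0$ otherwise. By (\ref{eq:X}), the right side of ii) is a cycle on $S$. Its degree is positive, so Lemma \ref{lem:acyclic} supplies $Y_S$.

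\emph{The coefficient sum.} For a chain $Z$ of positive degree, let $\ell(Z)$ be obtained by deleting the monomials with two or more symbols and setting all $t_i=1$. The boundary of a deleted monomial consists of terms that still have two or more symbols, and terms with a factor $t_j-t_i$. Hence $\ell(\partial Z)=\partial\ell(Z)$ when $\deg Z\ge2$. The only symbol on $S$ of degree $|S|-1$ is $\sigma_S$, so $\ell(Y_S)=c\,\sigma_S$, where $c$ is the sum in iii). For $|S|\ge3$ we have $\ell(X_S)=0$, because $X_S$ has positive order. Applying $\ell$ to ii) and using induction gives $c\,\partial\sigma_S=\partial\sigma_S$. Thus $c=1$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:max}]
The first hidden layer consists of the $n(n+3)/2$ units $(u_i)_+$, $(-u_i)_+$ and $(u_i-u_j)_+$ with $i<j$. Every $u_i$ and every $\max(u_i,u_j)$ is a linear combination of them. The second hidden layer consists of all units
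\begin{equation}
\Bigl(\mba^T\mbu+\sum_{ij\in F}\max(u_i,u_j)\Bigr)_+,\qquad \mba\in\Z^n,\quad F\text{ noncrossing},\quad\|\mba\|_1+2|F|\le4n-2.
\label{eq:dict}
\end{equation}
Let $\mathcal U$ be their linear span.

\emph{Step 1: counting the units.} Let $\alpha_i$ and $\beta_i$ be the numbers of edges of $F$ with left end $i$ and with right end $i$. These numbers determine a noncrossing set $F$. Indeed, if $F\ne\emptyset$, let $j$ be the smallest right end and let $i$ be the largest left end below $j$. If $ij\notin F$, then $F$ has edges $i'j$ and $ij'$ with $i'<i<j<j'$, and they cross. So $ij\in F$, and we can remove it and repeat.

The sum of $2^{-\sum_i(|a_i|+\alpha_i+\beta_i)}$ over all integers $a_i$ and all integers $\alpha_i,\beta_i\ge0$ is $(3\cdot2\cdot2)^n=12^n$. Each pair $(\mba,F)$ in (\ref{eq:dict}) contributes at least $2^{-(4n-2)}$ to this sum. So there are at most $12^n2^{4n-2}=192^n/4$ units.

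\emph{Step 2: a signed tiling.} Fix $S$ with $|S|=s+1\ge3$. Identify $V_S$ linearly with $\R^s$, oriented by the vertices of $\Delta_S$ in increasing order. For a monomial $\mu=t^{\mba}\sigma_{I_1}\cdots\sigma_{I_r}$ of a chain on $S$, and a smooth form $\omega$ on $V_S$ of the same degree, define $\int_\mu\omega$ by pulling $\omega$ back along
\begin{equation}
\Delta_{I_1}\times\dots\times\Delta_{I_r}\to V_S,\qquad(\mbp_1,\dots,\mbp_r)\mapsto\mba+\mbp_1+\dots+\mbp_r.
\label{eq:param}
\end{equation}
Each simplex is oriented by the order of its vertices, and the product has the product orientation. Exchanging two adjacent factors changes the integral by the same sign as in $B$, so the definition extends linearly to chains. The boundary of a product obeys the same rule as $\partial$, so Stokes' theorem reads $\int_{\partial Z}\omega=\int_Z\mathrm d\omega$.

For a smooth function $g$ on $V_S$, consider the $(s-1)$-form
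\[
\omega_{\mbp}(\mbv_1,\dots,\mbv_{s-1})=\det(\mbp,\mbv_1,\dots,\mbv_{s-1})\,G(\mbp),\qquad G(\mbp)=\int_0^1\tau^{s-1}g(\tau\mbp)\,\mathrm d\tau.
\]
Since $sG+\mbp^T\nabla G=g$, we have $\mathrm d\omega=g\,\mathrm dp_1\wedge\dots\wedge\mathrm dp_s$. The form $\omega$ restricts to zero on each linear hyperplane $V_{S\setminus\{i\}}$, so its integral over $(\delta Y)_S$ vanishes. Lemma \ref{lem:chains} ii) now gives
\begin{equation}
\int_{Y_S}\mathrm d\omega=(-1)^{|S|}\int_{X_S}\omega.
\label{eq:stokes}
\end{equation}

Write $Y_S=\sum_\mu y_\mu\mu$ and $X_S=\sum_\nu x_\nu\nu$ as combinations of monomials. For each $\mu$, the map (\ref{eq:param}) is affine with a domain of dimension $s$. Hence $\int_\mu\mathrm d\omega=\epsilon_\mu\int_{P(\mu)}g$, where $\epsilon_\mu\in\{0,\pm1\}$ is the sign of its determinant. For $\mu=t^{\mba}\sigma_S$ this sign is $1$.

Each $P(\nu)$ is a possibly degenerate parallelepiped $\mbp_0+\sum_{j=1}^{s-1}[0,1]\mbv_j$. Let $\widehat P(\nu)$ be its convex hull with the origin. The change of variables $(\tau,\mbp)\mapsto\tau\mbp$ gives $\int_\nu\omega=\epsilon_\nu\int_{\widehat P(\nu)}g$, where $\epsilon_\nu$ is the sign of $\det(\mbp_0,\mbv_1,\dots,\mbv_{s-1})$. Since $g$ is arbitrary, (\ref{eq:stokes}) implies
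\begin{equation}
\sum_\mu\epsilon_\mu y_\mu1_{P(\mu)}=(-1)^{|S|}\sum_\nu\epsilon_\nu x_\nu1_{\widehat P(\nu)}\qquad\text{almost everywhere on }V_S.
\label{eq:tiling}
\end{equation}
Every polytope with a nonzero sign has full dimension in $V_S$.

\emph{Step 3: every $M_S$ lies in $\mathcal U$.} We use induction on $|S|$. The units $(\pm u_i)_+$ and $(u_i-u_j)_+$ occur in (\ref{eq:dict}), so $\mathcal U$ contains the linear functions and all $M_S$ with $|S|\le2$. For $|S|\ge3$ we apply Lemma \ref{lem:faces} to (\ref{eq:tiling}). Three kinds of polytopes occur.

\begin{enumerate}
\item[a)] For $\mu=t^{\mba}\sigma_S$, the support function of $P(\mu)$ is $M_S$ plus a linear function. The proper faces are translates of simplices $\Delta_I$ with $I\subsetneq S$, whose support functions lie in $\mathcal U$ by induction.

\item[b)] Every other $\mu$ involves only proper subsets $I_j$ of $S$. A face of a Minkowski sum is a sum of faces. By (\ref{eq:poly}) and induction, $P(\mu)$ and all its faces have support functions in $\mathcal U$.

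\item[c)] A monomial $\nu$ has the form (\ref{eq:adm}), with $|F|=|S|-2$ and $\sum_ia_i=-|F|$. Hence
\[
\|\mba\|_1+2|F|=2\sum_i(a_i)_++3|F|\le n+3(n-2)\le4n-2.
\]
A face $Q$ of $P(\nu)$, possibly $P(\nu)$ itself, arises by replacing some segments $\Delta_{ij}$ by endpoints. Each replacement removes an edge from $F$ and adds a unit vector to $\mba$, so the inequality persists. Thus $(h_Q)_+$ is one of the units (\ref{eq:dict}). Also $h_Q\in\mathcal U$, as it is a linear function plus maxima of pairs. The pyramid $\widehat P(\nu)$ and each of its faces has support function $0$, $h_Q$ or $(h_Q)_+$ for such a $Q$.
\end{enumerate}

By Lemma \ref{lem:chains} iii), the coefficients in (\ref{eq:tiling}) of the polytopes of kind a) sum to $1$. Lemma \ref{lem:faces} therefore gives $M_S\in\mathcal U$.

\emph{Step 4: max-min expressions.} Let $E$ be a max-min expression. The indicator $1[E(\mbu)\le\tau]$ is a fixed Boolean function of the indicators $1[u_i\le\tau]$, and it vanishes when they all do. Its multilinear expansion is
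\[
1[E(\mbu)\le\tau]=\sum_{S\ne\emptyset}c_S\,1[M_S(\mbu)\le\tau],
\]
with constants $c_S$. Multiplying each jump in $\tau$ by its position and summing gives $E=\sum_Sc_SM_S\in\mathcal U$.
\end{pf}

\subsection{Depth Reduction along a Ray}

A \emph{$(p,q)$-partition} of $\R^d$ is a cover by at most $p$ closed polyhedra, called cells, with nonempty and pairwise disjoint interiors, each defined by at most $q$ nonconstant affine inequalities.

\begin{lem}\label{lem:ray}
Let $\Phi:\R^d\to\R^e$ be affine on each cell of a $(p,q)$-partition. Then $\Phi$ is computed by a plain net with two hidden layers of at most $p(q+1)(q+4)/2+2e$ and $48p\cdot192^q+2e$ units respectively.
\end{lem}

\begin{pf}
Write the cells as $R_c=\{\mbx:s_{ci}(\mbx)\ge0\text{ for all }i\}$, and let $\Phi(\mbx)=A_c\mbx+\mbb_c$ on $R_c$. Choose $\mbv$ so that all the numbers $\gamma_{ci}=\mbv^T\nabla s_{ci}$ are nonzero. Define the affine functions $\tau_{ci}(\mbx)=-s_{ci}(\mbx)/\gamma_{ci}$, and put
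\[
\alpha_c=\max\bigl(\{0\}\cup\{\tau_{ci}:\gamma_{ci}>0\}\bigr),\qquad\beta_c=\min\{\tau_{ci}:\gamma_{ci}<0\},
\]
where $\min\emptyset=\infty$. For $\tau\ge0$, the point $\mbx+\tau\mbv$ lies in $R_c$ exactly when $\alpha_c\le\tau\le\beta_c$. It is interior to $R_c$ when both inequalities are strict. So, for every $\mbx$, the intervals $[\alpha_c,\beta_c]$ cover $[0,\infty)$ and have disjoint interiors. Exactly one of them is unbounded, and its index does not depend on $\mbx$. Call this index $1$.

Integrating the derivative of $\Phi$ along the ray from $\tau=0$ to $\tau=\alpha_1$ gives
\begin{equation}
\Phi(\mbx)=A_1\mbx+\mbb_1+\alpha_1A_1\mbv-\sum_{c\ne1}(\beta_c-\alpha_c)_+\,A_c\mbv.
\label{eq:ray}
\end{equation}
We have $(\beta_c-\alpha_c)_+=\max(\beta_c,\alpha_c)-\alpha_c$. Hence the scalar that multiplies $A_c\mbv$ is a linear combination of max-min expressions in at most $q+1$ affine functions, namely $0$ and the $\tau_{ci}$. Use one copy of the net of Theorem \ref{thm:max}, with $n=q+1$, for each cell. The term $A_1\mbx$ takes $2e$ further units in each layer, by $z=(z)_+-(-z)_+$.
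\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}

Start with the single cell $\R^d$ and take the units of (\ref{eq:net}) in order. When unit $i$ is reached, $z_i$ is affine on each current cell. Cut every cell on which $z_i$ takes both signs along the zero set of that affine function. Each step at most doubles the number of cells and adds at most one inequality to each. At the end we have a $(2^T,T)$-partition, and all the $(z_i)_+$ are affine on each of its cells. Statement i) follows from Lemma \ref{lem:ray} with $e=1$, since $48\cdot384^T+2\le2^{9T+6}$.

For ii), divide the units into at most $\lfloor k/2\rfloor$ consecutive blocks of at most $b$ units. Define the \emph{state} after $j$ blocks to be the vector in $\R^{T+1}$ obtained from the expressions for $f,z_1,\dots,z_T$ in (\ref{eq:net}) by omitting the terms $(z_i)_+$ of all later blocks. The initial state is affine in $\mbx$, and $f$ is a coordinate of the final state.

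Each state is computed from the previous one by a net of the form (\ref{eq:net}) with at most $b$ units and $T+1$ outputs. By the first paragraph, this map is affine on the cells of a $(2^b,b)$-partition. Lemma \ref{lem:ray} computes it with two hidden layers of width at most $48\cdot384^b+2(T+1)\le2^{9b+6}+2T$. Compose these nets, merging each affine output map into the layer that follows it.\hfill$\Box$

\section{Lower Bounds for the Transformations}

The following bounds hold for arbitrary real weights, and even if the shallow net has skip connections. Statement i) is the sawtooth argument of \citet{telgarsky}, included for completeness.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[]
\item[i)] For all $T$ and $k$, some function in $\DrNet(T)$ requires width at least $2^{T/k}-1$ with $k$ hidden layers. For all $m$ and $k$, some plain net with $m$ hidden layers of width two requires width at least $2^{m/k}-1$ with $k$ hidden layers.
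\item[ii)] For all $m\ge3$ and $l\ge6$, there is a plain net with $m$ hidden layers of width $l$ such that every equivalent net with two hidden layers has at least $2^{(m-2)(\lfloor l/3\rfloor-1)}\ge2^{ml/24}$ units in its first layer.
\item[iii)] There is a function in $\DrNet(T)$ such that every net with two hidden layers that computes it has at least $2^{T-O(\sqrt T)}$ units in its first layer.
\end{enumerate}
\end{thm}

By ii), the bound $2^{O(T)}$ cannot be improved for any of these rectangular architectures. By iii), the exponent of the first layer in Theorem \ref{thm:main} i) is asymptotically exact.

\medskip
\begin{pf}
Let $\psi(x)=2x-4(x-\frac12)_+$. Its $r$-fold composition $\psi^r$ belongs to $\DrNet(r)$ and has $2^r$ affine pieces on $[0,1]$, alternately rising from $0$ to $1$ and falling back. Replacing $2x$ by $2(x)_+$ gives a plain net with $r$ hidden layers of width two that agrees with $\psi^r$ on $[0,1]$. In a net of width $w$ with one input, each layer cuts each interval on which all earlier units are affine into at most $w+1$ parts. So $(w+1)^k\ge2^r$ is necessary, which proves i).

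For ii) and iii) we prove a claim. Let $d\ge2$, $K>0$, and let $\Gamma\subset\R$ be finite. Suppose that $\zeta:\R\to\R$ satisfies $\zeta(x)=K(x-\gamma)$ on $[\gamma,\gamma+1/K]$ for every $\gamma\in\Gamma$. Choose a linear map $A$ of $\R^d$ onto $\R^2$ that sends every noncollinear triple in $\Gamma^d$ to a noncollinear triple. Such a map exists, because its entries need only avoid the zeros of finitely many nonzero polynomials. Define
\begin{equation}
f(\mbx)=\max(0,y_1,y_2),\qquad(y_1,y_2)^T=A\bigl(\zeta(x_1)-\tfrac12,\dots,\zeta(x_d)-\tfrac12\bigr)^T.
\label{eq:hard}
\end{equation}
We claim that a net with two hidden layers for $f$ has at least $|\Gamma|^{d-1}$ units in its first layer.

For $\mbg\in\Gamma^d$, consider the affine subspace $\Pi_{\mbg}=\mbg+\frac1{2K}\one+\ker A$. It passes through the centre of the box $\mbg+[0,1/K]^d$. Each first layer unit with a nonzero weight vector has a hyperplane on which its argument vanishes. Suppose that none of these hyperplanes contains $\Pi_{\mbg}$. Then some point $\mbx_0\in\Pi_{\mbg}$ in the interior of the box avoids them all. Near $\mbx_0$ the first layer is affine, so the net agrees there with a net with one hidden layer. Since $(z)_+-(-z)_+=z$, the difference $f(\mbx_0+\mbv)-f(\mbx_0-\mbv)$ is then linear in $\mbv$ near zero. But by (\ref{eq:hard}), it equals $\epsilon$ when $KA\mbv$ is any of $(\epsilon,0)^T$, $(0,\epsilon)^T$ and $(\epsilon,\epsilon)^T$, for small $\mbv$ and $\epsilon>0$. This contradicts linearity.

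So every $\Pi_{\mbg}$ lies in a first layer hyperplane. Such a hyperplane is the preimage of a line under $A$. By the choice of $A$, the points $\mbg$ for which it contains $\Pi_{\mbg}$ are collinear, and a line contains at most $|\Gamma|$ points of $\Gamma^d$. The claim follows.

For ii), take $d=\lfloor l/3\rfloor$. The function $3(x)_+-6(x-\frac13)_++6(x-\frac23)_+$ maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$ with slope $3$. Its $(m-2)$-fold composition is a valid $\zeta$ with $|\Gamma|=2^{m-2}$. All the $\zeta(x_i)$ are computed by $m-2$ layers of width $3d\le l$. Two more layers of width two compute $f=(y_1)_++((y_2)_+-(y_1)_+)_+$. Unused units bring every layer to width $l$. Finally $m-2\ge m/3$ and $\lfloor l/3\rfloor-1\ge l/8$.

For iii), we may assume $T\ge6$. Take $d=\lfloor\sqrt{T-2}\rfloor$ and $\zeta=\psi^d$, for which $|\Gamma|=2^{d-1}$. Then $f=(y_1)_++(y_2-(y_1)_+)_+$ uses $d^2+2\le T$ units, and the claim gives the bound $2^{(d-1)^2}$.
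\end{pf}

\section{Transformations into Max-Rectifier Nets}

We return to the target model of \citet{an}. A \emph{max-rectifier net} with one hidden layer of $L$ units and with $p$ linear output units computes
\begin{equation}
f(\mbx)=\max_{c\in[p]}\Bigl(g_c(\mbx)+\sum_{i=1}^La_{ci}\,(s_i(\mbx))_+\Bigr),
\label{eq:dmr}
\end{equation}
where the $g_c$ and $s_i$ are affine.

\begin{thm}\label{thm:dmr}
\begin{enumerate}
\item[]
\item[i)] Every $f\in\DrNet(T)$ has the form (\ref{eq:dmr}) with $L\le2^T-1$ and $p\le2^T$.
\item[ii)] However large $p$ is, some $f\in\DrNet(T)$ requires $L\ge2^{T-1}$, and some plain net with $m$ hidden layers of width two requires $L\ge2^{m-1}$.
\end{enumerate}
\end{thm}

\begin{pf}
Statement i) is an exact penalty argument. Take the partition of Section 3.4, with $p\le2^T$ cells $R_c=\{\mbx:s_{ci}(\mbx)\ge0\text{ for all }i\}$, and let $f_c$ be the affine function that equals $f$ on $R_c$. By the theorem of \citet{hoffman}, the distance from $\mbx$ to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. The function $f-f_c$ is Lipschitz and vanishes on $R_c$. So for large $K$,
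\[
f_c(\mbx)-K\sum_i(-s_{ci}(\mbx))_+\le f(\mbx)\qquad\text{for all }\mbx,
\]
with equality on $R_c$. Hence $f$ is the maximum of the left sides over $c$. The partition was made by $p-1$ cuts, and each $s_{ci}$ is one of the $p-1$ cutting functions up to sign. Since $(-s)_+=(s)_+-s$, one hidden unit for each cut suffices.

For ii), let $d=1$. The function (\ref{eq:dmr}) is convex near every point that is not the zero of a nonconstant $s_i$. It therefore has at most $L$ strict local maxima. The function $\psi^r$ of Section 4 has $2^{r-1}$ of them in $(0,1)$, and so does its plain version.
\end{pf}

Theorem 1 of \citet{an} asserts that $L=2m$ suffices for a plain net with $m$ layers of width two. By ii), this fails for every $m\ge5$. The error is in their Lemma 3, whose proof treats all coordinates of a vector as having the same sign. In their notation, $W_2=[1,1]$, $\mathbf b_2=0$ and $\mathbf z_1=[1,-1]^T$ turn its first identity into $1=0$. None of our proofs uses their results.

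\section{Comparisons of Nets with and without Skip Connections}

Let $W(T,k)$ be the least width at which plain nets with at most $k$ hidden layers compute every function in $\DrNet(T)$. Define $W_{\rm p}(T,k)$ and $W_{\rm res}(T,k)$ in the same way for the functions of plain nets and of residual nets with at most $T$ units. As in \citet{an}, the skip weights of a residual net are arbitrary and may be zero. For $k\ge2$ we have $\lfloor k/2\rfloor\ge k/3$, so Theorems \ref{thm:main} and \ref{thm:lower} give
\begin{equation}
2^{\lfloor T/2\rfloor/k}-1\le W_{\rm p}(T,k)\le W_{\rm res}(T,k)\le W(T,k)\le2^{27T/k+15}+2T.
\label{eq:compare}
\end{equation}

Three conclusions follow. 1) For $2\le k\le T/\log_2T$, all three widths are $2^{\Theta(T/k)}$. Up to the constant in the exponent, no net in any input dimension is harder to make shallow than the sawtooth in one variable. 2) In this range, skip connections change the worst case width by at most a fixed power. The doubly exponential growth that \citet{an} obtain for them is a feature of their construction, and by Theorem \ref{thm:dmr} it can be avoided in their own model too. 3) For plain nets with $m\ge3$ layers of width $l\ge6$, the worst case cost of conversion into two hidden layers is $2^{\Theta(ml)}$. Its exponent is governed by the total number of units, however they are divided between depth and width.

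\section{Conclusion}

We have shown that a rectifier net with $T$ units can be converted exactly into two hidden layers at cost $2^{O(T)}$, and that the optimal width with $k$ hidden layers is $2^{\Theta(T/k)}$ for $2\le k\le T/\log_2T$. The key step lowers the size of a net with two hidden layers for the maximum of $n$ numbers from $2^{O(n\log n)}$ to $2^{O(n)}$. We have not optimized the constants, and $\log_2W(T,2)$ is only located between $T-O(\sqrt T)$ and $9T+6$. Our lower bounds do not apply to the maximum itself, for which the best lower bound known to us is quadratic.

\end{document}
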